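\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}
\newfloat{algorithm}{h}{lop}
\floatname{algorithm}{Algorithm}
\newcommand{\algobox}[1]{\begin{center}\fbox{\begin{minipage}{0.9\linewidth}#1\end{minipage}}\end{center}\vspace{-0.4cm}}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rf}{\mathrm{ref}}
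\newcommand{\replay}{\textsc{Replay}}

\title{When Does Optimization Suffice for Online Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification when the hypothesis class is available through a black-box optimization oracle. Hazan and Koren showed that such an oracle does not always allow efficient learning: it can keep returning hypotheses that fit the past and say nothing about the next example. We call this pattern a \emph{ladder}, and prove that up to a quasi-polynomial it is the only obstruction. Every family of classes that is closed under taking subclasses has a combinatorial \emph{ladder number} $\Lambda$, and the oracle cost of reaching any fixed average regret below $1/2$ on arbitrary label sequences lies between $\Omega(\sqrt\Lambda)$ and $\Lambda^{O(\log\Lambda)}$. Earlier general upper bounds are exponential in the VC dimension, which can be as large as $\Lambda$.

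This theorem counts rounds and oracle accesses. For binary losses of eluder dimension $d$ we also bound the running time: following the leader, with a few past examples randomly reweighted, gives average regret $\eps$ in time $(d/\eps)^{O(\log(d/\eps))}$. Finally, we show that a quasi-polynomial is unavoidable. There are classes of eluder dimension $d$, learnable with $d$ mistakes in the absence of noise, on which average regret $1/5$ costs $d^{\Omega(\log d/\log\log d)}$.
\end{abstract}

\section{Introduction}

In online classification a player is shown points one at a time, predicts the label of each, and then sees the true label. Points and labels are chosen by an adversary. The player's average regret is its error rate minus that of the best hypothesis in a class $\cH$. Multiplicative weights make the average regret small after $O(\log|\cH|)$ rounds, but they evaluate every hypothesis, and interesting classes are much too large for that. One would like to rely instead on an offline procedure that finds the best hypothesis for a given sample.

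\citet{HK16} proved that no efficient reduction of this kind exists in general. With $N$ experts and an optimization oracle, constant average regret takes time $\widetilde\Theta(\sqrt N)$. Their hard instances contain a hidden sequence of experts, each of which is perfect for one round longer than its predecessor. The oracle always returns the earliest expert that fits the past, and that expert fails on the next round. We refer to such a sequence as a ladder.

Many conditions have since been found under which the oracle does suffice. They do not tell us whether the ladder is the reason that online learning is harder than optimization, or only one reason among many. There is cause to suspect the latter, because a ladder involves no noise, and all known general ways of handling noisy labels make exponentially many oracle calls even on classes without long ladders. We therefore ask: \emph{for which hypothesis classes does an optimization oracle give efficient online learning? Is anything other than a ladder ever in the way?}

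We answer these questions up to a quasi-polynomial. We define the ladder number $\Lambda$ of a family of classes as the greatest length for which its ladders are unpredictable. For every family closed under taking subclasses, $\Omega(\sqrt\Lambda)$ rounds are necessary, even without noise and with unlimited use of the oracle. Our main result is that $\Lambda^{O(\log\Lambda)}$ rounds and oracle accesses suffice for any fixed average regret, with arbitrary noise. Thus, if an oracle-based player can beat random guessing within $T$ rounds on noiseless data, at whatever expense, then noisy data can be learned at oracle cost $T^{O(\log T)}$.

The queries made by our algorithm are simple. It asks for the leader on the history, after adding random weight to a few past examples at each of several time scales. When the eluder dimension is small it is enough to play the answer. This gives a proper algorithm whose total running time is quasi-polynomial in the dimension and in the inverse accuracy.

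Lastly, we show that noise does create a second obstruction, and that its size is quasi-polynomial. We construct classes on which following the leader makes at most $d$ mistakes on noiseless data, while constant average regret on noisy data costs $d^{\Omega(\log d/\log\log d)}$. For constant accuracy, the exponents in our upper bounds are therefore optimal up to a $\log\log$ factor.

\subsection{Related Work}

\paragraph{Sufficient conditions for oracle efficiency.}
Following the perturbed leader is efficient for linear losses \citep{KV05}, for classes with a small known separator \citep{SKS16}, and whenever suitable perturbations can be implemented by synthetic examples \citep{DHL20}. Another line of work restricts the adversary, by revealing the points in advance \citep{KK05} or by making them smooth or stochastic \citep{BDGR22,HHSY22,BH26}. We allow arbitrary points and query only examples that have already appeared.

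\paragraph{Learning an unknown class from an oracle.}
For realizable sequences, \citet{AADDF23} and \citet{KS24} obtain $2^{O(d)}$ mistakes on classes of Littlestone dimension $d$, and \citet{AHR25} prove an exponential lower bound against general oracle queries. Ladder-like sequences underlie these analyses, and our ladder number is essentially the value of the game of \citet{KS24}, played over an arbitrary family.

Given a mistake bound $M$, the reduction of \citet{BPS09} gives regret $\widetilde O(\sqrt{MT})$ on arbitrary labels by simulating $T^{O(M)}$ learners. The closest result to ours is due to \citet{AHR26}, who prune this simulation to $T^{O(v)}$ oracle calls for VC dimension $v$, and leave open what can be done with far fewer. For constant accuracy their bound gives cost $\Lambda^{O(v)}$. We replace $v$ by $\log\Lambda$, an exponential improvement in the exponent when $v=\Lambda^{\Omega(1)}$. Their bound remains better when the class is fixed and the accuracy tends to zero.

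\paragraph{Query lower bounds.}
\citet{Wu26} proves lower bounds for realizable transductive learning with polynomially many oracle calls. Our noisy construction shares its outline with his composition lemma: the class for later rounds is attached to one distinguished hypothesis for earlier rounds, and the real oracle is coupled with a simpler one. His hard sequences are realizable, whereas our classes must be easy on every realizable sequence, and our way of hiding hypotheses is different.

\section{Formal Setup and Statement of Results}\label{sec:setup}

A class $\cH$ is a nonempty set of $\{0,1\}$-valued functions on some domain. The player knows a family $\cF$ of classes and selects a horizon $T$. An oblivious adversary then fixes $\cH\in\cF$ and examples $(x_1,y_1),\dots,(x_T,y_T)$. On round $\tau$ the player sees $x_\tau$, predicts a bit $\hat y_\tau$, possibly at random, and is told $y_\tau$. The expected average regret is
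\[
 \E\Big[\frac1T\sum_{\tau=1}^T\ind{\hat y_\tau\ne y_\tau}\Big]-\min_{h\in\cH}\frac1T\sum_{\tau=1}^T\ind{h(x_\tau)\ne y_\tau}.
\]
The sequence is \emph{realizable} if the minimum is zero. The class is accessed through the two oracles of \citet{HK16}.

\begin{definition*}[oracles]
$\Val(h,x)$ returns $h(x)$. $\Opt$ receives a finite list of labeled points with nonnegative weights and returns a member of $\cH$ with the least weighted error. It is a fixed function of its input, whose tie-breaking is chosen by the adversary.
\end{definition*}

Access is black-box, as in \citet{AADDF23}. Each displayed point and each answer of $\Opt$ reaches the player as a fresh opaque token, and only these tokens can be passed to the oracles. The player may attach any labels and weights to the displayed points, including the current one.

The \emph{cost} of a player is the number of rounds, plus the number of oracle calls, plus the total length of the lists given to $\Opt$. Let $Q_\eps(\cF)$ be the least worst-case cost of a player whose expected average regret is always at most $\eps$. We call $\cF$ \emph{hereditary} if it contains every nonempty subclass of each of its members. This expresses the usual requirement that a reduction work whichever feasible set the oracle optimizes over.

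\begin{definition*}[ladder]
A \emph{ladder} of length $L$ in $\cH$ consists of $h_1,\dots,h_{L+1}\in\cH$, points $x_1,\dots,x_L$ and bits $y_1,\dots,y_L$ such that $h_i(x_j)=y_j$ whenever $i>j$. Its \emph{view} at step $j$ is the matrix $V_j=(h_i(x_{i'}))_{i,i'\le j}$.
\end{definition*}

\begin{definition*}[ladder number]
A \emph{rule} is a map $\pi$ from square binary matrices to bits. A ladder \emph{fools} $\pi$ if $\pi(V_j)\ne y_j$ at every step. The \emph{ladder number} $\Lambda(\cF)$ is the supremum of those $L$ for which every rule is fooled by a ladder of length $L$ in some class of $\cF$.
\end{definition*}

On realizable sequences $\Lambda$ mistakes suffice: keep the ladder formed by the past mistakes and the oracle's answers to them, and predict with an optimal rule. Also, every class in $\cF$ has VC dimension at most $\Lambda$, because on a shattered set one can fool any rule step by step.

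The \emph{eluder dimension} of $\cH$ \citep{RV13,LKFS22} is the greatest length of a ladder with $h_j(x_j)\ne y_j$ for all $j$. These are the ladders that fool the rule ``predict as the latest hypothesis does'', so a bound on the eluder dimension is a bound on $\Lambda$. The \emph{one-sided} eluder dimension counts only those ladders that in addition have all $y_j=0$. Both are at least the VC dimension.

\begin{example*}
Let $\cF$ consist of all classes of indicators of linear subspaces of $\mathbb K^d$, for a field $\mathbb K$. The VC dimension can be $d$ and the eluder dimension can be infinite, but $\Lambda<(d+1)^2$. To see this, predict $1$ exactly when all hypotheses added since the latest label $1$ contain the current point. In a ladder that fools this rule, each point labeled $1$ lies outside a subspace containing the earlier such points, so there are at most $d$ of them. Within a run of labels $0$, the subspace $h_{j+1}$ excludes $x_j$ and contains the later points of the run, so each run has length at most $d$.
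\end{example*}

\subsection{Main Results}

Our main theorem determines the cost of every hereditary family up to a quasi-polynomial. Logarithms are binary unless written $\ln$.

\begin{theorem}\label{thm:main}
Let $\cF$ be hereditary with ladder number $\Lambda\ge1$, and let $0<\eps<1/2$. Then
\[
 \sqrt{\Lambda/2}\;\le\; Q_\eps(\cF)\;\le\;\exp\Big(O\Big(\frac{\log(1/\eps)}{\eps}\,\log^2\frac{\Lambda}{\eps}\Big)\Big).
\]
The lower bound applies to the number of rounds alone, and to realizable sequences. The upper bound does not require heredity.
\end{theorem}

For a sequence of hereditary families, the following are therefore equivalent:
\begin{enumerate}[nosep,label=(\roman*)]
\item the ladder number grows at most quasi-polynomially;
\item with unlimited oracle use, some player reaches error rate $0.49$ on realizable sequences in quasi-polynomially many rounds;
\item every fixed average regret can be reached on arbitrary sequences at quasi-polynomial cost.
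\end{enumerate}

Theorem~\ref{thm:main} has two limitations. Its algorithm runs multiplicative weights over a set that is exponentially large, although built from few oracle answers, so the theorem does not bound internal computation. And we do not know whether the factor $1/\eps$ in the exponent is necessary.

For small eluder dimension we remove both limitations. The result holds in the \emph{optimizable experts} model of \citet{HK16} with binary losses. There the player commits to an expert $h\in\cH$, then sees the adversary's action $z$ and suffers $\ell(h,z)\in\{0,1\}$, and $\Opt$ minimizes a weighted sum of losses.

\begin{theorem}\label{thm:experts}
Let $d\ge1$ and $0<\eps<1/2$. In the optimizable experts model with binary losses, Algorithm~\ref{alg:replay} calls $\Opt$ once per round and attains expected average regret at most $\eps$ in total time
\begin{enumerate}[nosep,label=(\alph*)]
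\item $(d/\eps)^{O(\log(d/\eps))}$, if the class $\{\ell(h,\cdot):h\in\cH\}$ has eluder dimension at most $d$;
\item $(d/\eps)^{O(\log(d/\eps)/\eps)}$, if it has one-sided eluder dimension at most $d$.
\end{enumerate}
\end{theorem}

The assumption in (b) says that following the leader, with arbitrary tie-breaking, loses at most $d$ whenever some expert is perfect. It holds, for instance, if $\ell(h,z)=\ind{\langle\phi(h),\psi(z)\rangle\ne0}$ for unknown maps $\phi,\psi$ into a $d$-dimensional space over any field.

Neither theorem can be made polynomial.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $d$. For every classification player with at most $d^{\,c\log d/\log\log d}$ rounds and calls to $\Opt$, there are a class of eluder dimension at most $d$ and size at most $2^d$, an oracle, and a sequence of examples on which its expected average regret exceeds $1/5$.
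\end{theorem}

These classes belong to a hereditary family with $\Lambda\le d$. An experts algorithm for the loss $\ind{h(x)\ne y}$ is a particular classification player, so the bound applies to the setting of Theorem~\ref{thm:experts} as well.

\subsection{Overview of the Approach and Techniques}

To prove the upper bounds we must turn large regret into a long ladder. If the leader does badly on the current examples, then future leaders do better on them. This resembles a step of a ladder, but a ladder requires \emph{all} later hypotheses to agree on the example. With noise, $L$ good hypotheses may be unanimous on only an exponentially small fraction of the examples.

Our first step reduces the number of hypotheses that have to agree from $L$ to about $\log L$. We divide time into a hierarchy of windows of depth $b$. When a window begins, we put heavy random weights on a few examples from one earlier window. By the isolation argument of \citet{MVV87}, all leaders during the new window then nearly agree on the earlier one. Following these links produces a binary tree with $2^b$ leaves, in which the entire future, as seen from any leaf, collapses to at most $b$ hypotheses. We call them \emph{witnesses}. A be-the-leader argument in the style of \citet{KV05} shows that on average the witnesses are nearly as good as the best hypothesis.

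The second step is a counting lemma. If many leaves have $k$ witnesses that agree on a value the player cannot predict, then the tree contains a ladder of length about $2^k$. Hence, for $k$ slightly above $\log\Lambda$, the player can typically predict the common value of any $k$ witnesses whenever they have one.

The player does not know when the witnesses agree. The third step observes that it need not know: the predictions for all $k$-subsets determine the vector of witness values up to Hamming distance $2k$. This is enough when $b\gg k/\eps$. The decoding is in the spirit of cardinality arguments from computability theory \citep{Kum92}.

For Theorem~\ref{thm:lower}, future leaders cannot be hidden by tie-breaking alone, since that would create a ladder. We hide each of them among many statistically identical decoys with independent noise. The same noise keeps all ladders short.

\section{The Replay Algorithm}\label{sec:replay}

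Throughout this section we fix a binary loss $\ell$ and actions $z_1,\dots,z_T$. For classification, $z=(x,y)$ and $\ell(h,z)=\ind{h(x)\ne y}$, and the class $\{\ell(h,\cdot)\}$ has the same VC dimension as $\cH$. For an interval $u$ of rounds write
\[
 L_u(h)=\sum_{\tau\in u}\ell(h,z_\tau),\qquad \bar L_u=L_u/|u|,\qquad \OPT=\min_h\bar L_{[T]}(h).
\]
Assume that $\{\ell(h,\cdot)\}$ has VC dimension at most $D$, where $D\ge1$. We use uniform convergence in the following form \citep[Section~8.3]{Ver18}. There is an absolute integer $C$ such that, for $m\ge CD/\delta^2$ independent samples from a finitely supported distribution,
\begin{equation}\label{eq:vc}
 \E\,\sup_f\,\big|\text{sample mean of }f-\text{true mean of }f\big|\le\delta .
\end{equation}
Here $f$ ranges over the functions $\ell(h,\cdot)$ and $\ind{\ell(h,\cdot)\ne\ell(h',\cdot)}$, which form a class of VC dimension $O(D)$.

Algorithm~\ref{alg:replay} uses a complete $n$-ary tree of time intervals, called \emph{windows}. A window of level $l\in\{0,\dots,b\}$ has length $\Delta_l=Bn^l$. The root is $[T]$, and windows of level $0$ are called \emph{blocks}. A non-root window is \emph{late} if it is not among the first $r$ children of its parent.

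\begin{algorithm}
\algobox{
\textbf{Parameters:} integers $D,b,B\ge1$ and $1/\delta\ge2$
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Set $m=CD/\delta^2$, $r=m^2/\delta^3$, $n=r/\delta$, $T=Bn^b$ and $W_l=m\Delta_l/\delta^2$.
\item When a window $u$ of level $l$ begins, set $P_u=0$ unless $u$ is late. If it is late:
\begin{enumerate}[nosep]
\item draw its \emph{reference} $\rf(u)$ uniformly from the $r$ siblings just before it;
\item draw rounds $\tau_1,\dots,\tau_m$ from $\rf(u)$ and integers $w_1,\dots,w_m$ from $[W_l,(1+\delta)W_l]$, all uniformly and independently;
\item set $P_u(h)=\sum_{j=1}^m w_j\,\ell(h,z_{\tau_j})$.
\end{enumerate}
\item Let $F_u$ be the total loss on the rounds before $u$, plus $\sum_{u'\supseteq u}P_{u'}$.
\item When a block $s$ begins, output the leader $h_s=\Opt(F_s)$ for that block.
\end{enumerate}}
\caption{The \replay{} algorithm.}\label{alg:replay}
\end{algorithm}

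Each $F_u$ is a weighted loss on past actions, so it is a legal query. By the \emph{perturbation} of $u$ we mean all the choices made for $u$ in step~2. Different windows have independent perturbations. In the analysis we write $h_u=\Opt(F_u)$ for every window $u$, and $h_s^+=\Opt(F_s+L_s)$ for every block $s$.

For a window $u$ of level $l<b$,
\begin{equation}\label{eq:size}
 0\le P_u\le 2mW_l=2\delta r\Delta_l=2\delta^2\Delta_{l+1}.
\end{equation}
Call $h$ a \emph{near-leader} of $u$ if $F_u(h)\le\min F_u+2\Delta_l$. If $t$ is a block in $u$, then by \eqref{eq:size} the perturbations in $F_t-F_u$ sum to at most $4\delta^2\Delta_l\le\Delta_l$. Both $F_t-F_u$ and $F_t+L_t-F_u$ therefore take values in $[0,2\Delta_l]$, so $h_t$ and $h_t^+$ are near-leaders of $u$.

\subsection{Stability and Accuracy of the Leaders}

We first show that the near-leaders of a window almost agree on its reference.

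\begin{lemma}\label{lem:stable}
Let $u$ be late. Let $\mathrm{diam}(u)$ be the largest fraction of rounds of $\rf(u)$ on which two near-leaders of $u$ have different losses. Then $\E[\mathrm{diam}(u)]\le6\delta$.
\end{lemma}

\begin{proof}
Let $l$ be the level of $u$. Fix $j$ and condition on everything except $w_j$. If both losses occur on $z_{\tau_j}$, the minima of $F_u$ over the hypotheses with loss $0$ and with loss $1$ there are $a_0$ and $a_1+w_j$, where $a_0,a_1$ do not depend on $w_j$. Two near-leaders can differ on $z_{\tau_j}$ only if $|a_0-a_1-w_j|\le2\Delta_l$. This has probability at most $5\Delta_l/(\delta W_l)=5\delta/m$.

So with probability at least $1-5\delta$ all near-leaders agree on the whole sample. In that case $\mathrm{diam}(u)$ is at most the supremum in \eqref{eq:vc}, whose expectation is at most $\delta$.
\end{proof}

Next we show that the perturbations do little harm. Define the \emph{benchmark} of a window by
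\[
 \beta(u)=\frac{\min(F_u+L_u)-\min F_u}{|u|}\in[0,1].
\]
The benchmark of the root is $\OPT$.

\begin{lemma}\label{lem:btl}
Let $v$ be a window with children $u_1,\dots,u_n$. Conditionally on $F_v$,
\[
 \frac1n\sum_{i=1}^n\E\,\beta(u_i)\le\beta(v)+3\delta,
 \qquad
 \frac1{n-r}\sum_{i>r}\E\,\bar L_{\rf(u_i)}(h_{u_i})\le\beta(v)+4\delta .
\]
Consequently, the average of $\E\beta(u)$ over the windows $u$ of any one level is at most $\OPT+3b\delta$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the length of a child. Put $G_i=F_v+L_{u_1}+\dots+L_{u_i}$, with $G_i=G_n$ for $i>n$, and $M_i=\min G_i/\Delta$. Then $F_{u_i}=G_{i-1}+P_{u_i}$. The sequence $M_i$ is nondecreasing and $M_n-M_0=n\beta(v)$, so
\begin{equation}\label{eq:tele}
 \frac1r\sum_{j=0}^{n}(M_{j+r}-M_j)\le n\beta(v).
\end{equation}

Let $P^j$ be a perturbation drawn with reference $u_j$, and let $M_i^j=\E\min(G_i+P^j)/\Delta$. This is nondecreasing in $i$, and $M_i\le M_i^j\le M_i+2\delta r$ by \eqref{eq:size}. Hence
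\[
 \sum_{i>r}\E\beta(u_i)=\frac1r\sum_{i=r+1}^{n}\sum_{j=i-r}^{i-1}(M_i^j-M_{i-1}^j)
 \le\frac1r\sum_{j=1}^n(M^j_{j+r}-M^j_j)\le n\beta(v)+2\delta n .
\]
The first $r$ children add at most $r=\delta n$. This proves the first inequality, and induction from the root gives the last claim.

For the second inequality, fix $i>r$ and a minimizer $g$ of $G_{i-1}$. Since $h_{u_i}$ minimizes $G_{i-1}+P_{u_i}$, we have $P_{u_i}(h_{u_i})\le P_{u_i}(g)$. The weights are within a factor $1+\delta$ of one another, so the sample mean loss of $h_{u_i}$ exceeds that of $g$ by at most $\delta$. As $g$ does not depend on the sample, its expected sample mean loss is
\[
 \frac{G_{i-1}(g)-G_{i-1-r}(g)}{r\Delta}\le\frac{M_{i-1}-M_{i-1-r}}{r}.
\]
By \eqref{eq:vc}, $\E\bar L_{\rf(u_i)}(h_{u_i})\le(M_{i-1}-M_{i-1-r})/r+2\delta$. Averaging over $i$ and using \eqref{eq:tele} gives at most $\beta(v)/(1-\delta)+2\delta\le\beta(v)+4\delta$.
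\end{proof}

\subsection{The Skeleton}

We now extract a random binary tree from the run. It is used only in the analysis. For each window $v$ that is not a block, independently \emph{mark} a uniformly random late child $v^{\mathsf R}$, and put
\[
 v^{\mathsf L}=\rf(v^{\mathsf R}),\qquad g_v=h_{v^{\mathsf R}} .
\]
We call $g_v$ the \emph{witness} of $v$. For a string $\alpha$ over $\{\mathsf L,\mathsf R\}$, let $v^\alpha$ be the window reached from $v$ by following $\alpha$. The windows reached from the root form the \emph{skeleton}, a complete binary tree of depth $b$. Its leaves are blocks, in increasing order of time from left to right. When we take expectations involving a skeleton node, its address $\alpha$ is fixed and the window at that address is random.

For leaves $s<t$ let $s\wedge t$ be their lowest common ancestor. Let $\lambda(s)$ be the set of ancestors that have $s$ in their left subtree. Define the \emph{conflict} $c(s,t)$ as the fraction of rounds of $s$ on which the loss of $h_t$ or of $h_t^+$ differs from that of $g_{s\wedge t}$.

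Call a family of $[0,1]$-valued variables $X_s$, one for each block, \emph{adapted} if $X_s$ is determined by the perturbations of the windows that begin no later than $s$. Write $\bar X$ for the average of $\E X_s$ over all $n^b$ blocks.

\begin{lemma}\label{lem:skeleton}
Every leaf $s$ of the skeleton satisfies:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\E X_s\ge\bar X-b\delta$ for every adapted family;
\item $\E\bar L_s(g_v)\le\OPT+9b\delta$ for every $v\in\lambda(s)$;
\item $\E\, c(s,t)\le13b\delta$ for every leaf $t>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a window $w$, a string $\alpha$ of length $j$, and a window $w'$ lying $j$ levels below $w$. The event $\{w^\alpha=w'\}$ depends only on the marks of the windows $w''$ with $w'\subsetneq w''\subseteq w$, and on the references of windows inside $w$ that begin after $w'$ ends. A step to the right reaches a given child with probability at most $1/(n-r)$. So does a step to the left, since at most $r$ marks can lead to that child, each with probability $1/r$. Different steps use different variables, so the event has probability at most $(n-r)^{-j}=(1-\delta)^{-j}n^{-j}$. Thus $w^\alpha$ is within total variation distance $1-(1-\delta)^j\le b\delta$ of uniform. If each $Y_{w'}\in[0,1]$ is independent of the event $\{w^\alpha=w'\}$, it follows that
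\begin{equation}\label{eq:descent}
 \E Y_{w^\alpha}=\sum_{w'}\Pr(w^\alpha=w')\,\E Y_{w'}
 \quad\text{is within $b\delta$ of}\quad n^{-j}\sum_{w'}\E Y_{w'} .
\end{equation}
Applying this at the root proves (i).

For (ii) and (iii), let the addresses of $v$, $s$ and $t$ be $\alpha$, $\alpha\mathsf L\sigma$ and $\alpha\mathsf R\sigma'$. Fix a window $w$ at the level of $v$. Let $Y_w=\bar L_{w^{\mathsf L\sigma}}(g_w)$, and let $Y'_w$ be the conflict of the blocks $w^{\mathsf L\sigma}$ and $w^{\mathsf R\sigma'}$ with respect to $g_w$.

Condition on the mark of $w$, on the perturbations of $w^{\mathsf R}$ and its ancestors, and on all marks and perturbations inside $w^{\mathsf R}$. This fixes $w^{\mathsf L}$, the witness $g_w$, and the two hypotheses compared with it. All three are near-leaders of $w^{\mathsf R}$. The variables that govern the descent from $w^{\mathsf L}$ are unaffected. By \eqref{eq:descent} and Lemmas~\ref{lem:stable} and~\ref{lem:btl},
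\[
 \E Y_w\le\E\beta(w)+4\delta+b\delta,\qquad \E Y'_w\le12\delta+b\delta\le13b\delta .
\]
Finally, $Y_w$ and $Y'_w$ involve neither the marks of proper ancestors of $w$ nor the windows that begin after $w$ ends. They are therefore independent of the event $\{v=w\}$. The identity in \eqref{eq:descent} gives (iii). The approximation in \eqref{eq:descent} and the last claim of Lemma~\ref{lem:btl} give $\E Y_v\le\OPT+5b\delta+4\delta$, which implies (ii).
\end{proof}

\subsection{From the Skeleton to Ladders}

All our applications choose $b$ and an integer $1/\gamma\ge1$, and then set
\begin{equation}\label{eq:params}
 k=\Big\lceil\log\frac{8(D+2)}{\eps}\Big\rceil,\qquad \delta=\frac{\gamma}{13\,b^2\,4^k}.
\end{equation}
Note that $b\delta\le\eps/40$. Each application declares some leaves to be \emph{hard}, and assigns to each hard leaf $s$ a set $A_s\subseteq\lambda(s)$ of size $k$. These choices may depend on the whole run and skeleton. A set $U$ of hard leaves is \emph{clean} if
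\[
 s\wedge t\in A_s\ \text{ for all $s<t$ in $U$},\qquad\text{and}\qquad
 \sum_{t\in U,\ t>s}c(s,t)<\gamma\ \text{ for all $s\in U$}.
\]
Clean sets will give ladders, so they will be small. The next lemma shows that hard leaves must then be rare.

\begin{lemma}\label{lem:count}
Suppose that every clean set has at most $D+1$ elements. Then the fraction $\rho$ of leaves that are hard satisfies $\E\rho\le\eps/8$.
\end{lemma}

\begin{proof}
Fix the run and the skeleton. At each internal node place an independent fair arrow, pointing left or right. Keep a hard leaf $s$ if the arrows at all its ancestors outside $A_s$ point towards $s$. This has probability $2^{k-b}$, so $2^k\rho$ leaves are kept in expectation.

Suppose that $s<t$ are both kept. The node $s\wedge t$ has $t$ on its right, so it is not in $A_t$ and its arrow points right. This is away from $s$, and hence $s\wedge t\in A_s$.

There are $2^{b+l-2}$ pairs $s<t$ for which $s\wedge t$ has level $l$. Such a pair has $b+l-1$ ancestors in total, so both its leaves are kept with probability at most $2^{2k-(b+l-1)}$. By Lemma~\ref{lem:skeleton}(iii), the sum of $c(s,t)$ over kept pairs has expectation at most $b\cdot4^k\cdot13b\delta=\gamma$, over all the randomness.

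Discard every kept leaf whose conflicts with later kept leaves sum to $\gamma$ or more. At most one leaf is discarded in expectation, and the remaining set is clean. Therefore $2^k\E\rho-1\le D+1$, and \eqref{eq:params} gives the claim.
\end{proof}

The last lemma converts a comparison with the witnesses into a regret bound.

\begin{lemma}\label{lem:average}
Let $b=\lceil24k/\eps\rceil$, and suppose that every clean set has at most $D+1$ elements. If an adapted family satisfies
\begin{equation}\label{eq:compare}
 |\lambda(s)|\,X_s\le\sum_{v\in\lambda(s)}\bar L_s(g_v)+3k
\end{equation}
at every leaf $s$ that is not hard, then $\bar X\le\OPT+3\eps/4$.
\end{lemma}

\begin{proof}
At a hard leaf, \eqref{eq:compare} holds after adding $b$ to its right side. The number $|\lambda(s)|$ depends only on the address of $s$, and its average over addresses is $b/2$. Take expectations, average over addresses, and apply Lemmas~\ref{lem:skeleton} and~\ref{lem:count}:
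\[
 \frac b2(\bar X-b\delta)\le\frac b2(\OPT+9b\delta)+3k+\frac{b\eps}8 .
\]
Thus $\bar X\le\OPT+10b\delta+6k/b+\eps/4\le\OPT+3\eps/4$.
\end{proof}

\section{Upper Bounds}

\subsection{Optimizable Experts}

Here blocks are single rounds, and the player follows the output of \replay.

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
Take $D=d$ and $B=\gamma=1$, with $k$ and $\delta$ as in \eqref{eq:params}. Every conflict is now $0$ or $1$, so all conflicts within a clean set vanish.

\emph{(a)} Let $b=4k$ and $X_s=\ind{L_s(h_s)\ne L_s(h_s^+)}$. The definition of the benchmark gives $L_s(h_s^+)\le\beta(s)$. By Lemma~\ref{lem:btl}, the expected average regret is at most $\bar X+3b\delta$.

Call a leaf $s$ hard if $X_s=1$ and $|\lambda(s)|\ge2k$. Let $A_s$ consist of $k$ nodes of $\lambda(s)$ whose witnesses have the same loss on round $s$. One of $h_s,h_s^+$ has the opposite loss; call it $h'_s$. If $s<t$ lie in a clean set, the loss of $h'_t$ on round $s$ equals that of $g_{s\wedge t}$, which is the common loss of the witnesses in $A_s$. A clean set of size $L+1$ thus gives a ladder of length $L$ as in the definition of eluder dimension, so $L\le d$.

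At least half of all addresses have $|\lambda(s)|\ge2k$. Lemmas~\ref{lem:skeleton}(i) and~\ref{lem:count} give $(\bar X-b\delta)/2\le\E\rho\le\eps/8$. The regret is at most $\eps/4+4b\delta\le\eps$.

\emph{(b)} Let $b=\lceil24k/\eps\rceil$ and $X_s=L_s(h_s)$. Call $s$ hard if $X_s=1$ and at least $k$ nodes $v\in\lambda(s)$ have $L_s(g_v)=0$, and let $A_s$ consist of $k$ of them. In a clean set, $L_s(h_s)=1$ and $L_s(h_t)=0$ for all $s<t$. The one-sided dimension bounds its size by $d+1$. Inequality \eqref{eq:compare} is immediate at leaves that are not hard, so Lemma~\ref{lem:average} bounds the regret by $3\eps/4$.

In both cases $n=(d/\eps)^{O(1)}$, the horizon is $T=n^b$, and the running time is polynomial in $T$.
\end{proof}

\subsection{Main Algorithm}

We return to classification. Let $D=\Lambda(\cF)$, which we may assume finite, and fix a rule $\pi$ that is fooled by no ladder of length $D+1$ in $\cF$. We use two layers of predictors, built from the leaders of \replay.

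A \emph{base predictor} for a block $s$ is specified by $j\in\{0,\dots,D\}$, blocks $s_1<\dots<s_j<s$, and one round $\tau_i$ from each $s_i$. On a point $x$ it outputs $\pi(V)$, where $V$ is the matrix of values of $h_{s_1},\dots,h_{s_j},h_s$ on $x_{\tau_1},\dots,x_{\tau_j},x$. As in \citet{BPS09}, the specification is a guess of the rounds on which mistakes were made. Let $\cP_s$ be the set of base predictors, so that $1\le|\cP_s|\le(T+1)^D$.

A \emph{decoder} is specified by $J\in[b]$ and a base predictor $f_A\in\cP_s$ for each $k$-element set $A\subseteq[J]$. A vector $\sigma\in\{0,1\}^J$ is \emph{feasible} at $x$ if there is no such $A$ on which $\sigma$ is constantly $1-f_A(x)$. The decoder outputs the lexicographically first feasible vector, or the zero vector if none exists. Let $\cQ_s$ be the set of all output coordinates of all decoders. It consists of at most $b^2|\cP_s|^{\binom bk}$ binary predictors.

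\begin{algorithm}
\algobox{
\textbf{Parameters:} $D$, $\eps$, and the rule $\pi$
\begin{enumerate}[nosep,leftmargin=0.6cm]
\item Set $b=\lceil24k/\eps\rceil$ and $1/\gamma=b\binom bk$, with $k$ and $\delta$ as in \eqref{eq:params}.
\item Run \replay{} with block length $B=n$.
\item During each block $s$, predict with a fresh copy of multiplicative weights over $\cQ_s$.
\end{enumerate}}
\caption{Online classification with an optimization oracle.}\label{alg:main}
\end{algorithm}

Fix a leaf $s$ of the skeleton and a $k$-element set $A\subseteq\lambda(s)$. A predictor $f$ \emph{misses} $A$ at $x$ if $g_v(x)=1-f(x)$ for all $v\in A$. Call $s$ hard if there is a $k$-element set $A_s\subseteq\lambda(s)$ that every $f\in\cP_s$ misses on at least a $\gamma$ fraction of the rounds of $s$.

\begin{lemma}\label{lem:fool}
Every clean set has at most $D+1$ elements.
\end{lemma}

\begin{proof}
Suppose that $s_1<\dots<s_{D+2}$ belong to a clean set. We choose rounds $\tau_j\in s_j$ for $j=1,\dots,D+1$ in turn. Let $f\in\cP_{s_j}$ be the base predictor specified by $\tau_1,\dots,\tau_{j-1}$. It misses $A_{s_j}$ on at least a $\gamma$ fraction of $s_j$. On less than a $\gamma$ fraction of $s_j$ does some $h_{s_i}$ with $i>j$ disagree with $g_{s_j\wedge s_i}$. So we can choose a round $\tau_j$ with a miss and no such disagreement.

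Since $s_j\wedge s_i\in A_{s_j}$, we obtain $h_{s_i}(x_{\tau_j})=1-f(x_{\tau_j})$ for all $i>j$. The hypotheses $h_{s_i}$, the points $x_{\tau_j}$ and these bits form a ladder of length $D+1$, and $f(x_{\tau_j})$ is the value of $\pi$ on its $j$th view. This ladder fools $\pi$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:decode}
The adapted family $X_s=\min_{q\in\cQ_s}\bar L_s(q)$ satisfies \eqref{eq:compare} at every leaf that is not hard.
\end{lemma}

\begin{proof}
We may assume that $J=|\lambda(s)|\ge1$, and identify $\lambda(s)$ with $[J]$. For each $k$-element set $A$, choose $f_A\in\cP_s$ that misses $A$ on less than a $\gamma$ fraction of $s$. Consider the resulting decoder. On all but a $\gamma\binom bk=1/b$ fraction of the rounds, the vector $(g_v(x))_{v\in\lambda(s)}$ is feasible.

Two feasible vectors differ in fewer than $2k$ coordinates. Otherwise there is a $k$-element set $A$ on which one of them is constantly $0$ and the other constantly $1$, and $f_A(x)$ rules out one of the two. Hence the error rates on $s$ of the $J$ decoded coordinates sum to at most $\sum_v\bar L_s(g_v)+2k+J/b$. Each of these rates is at least $X_s$, and $J/b\le1\le k$.
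\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Lemmas~\ref{lem:average}, \ref{lem:fool} and~\ref{lem:decode} give $\bar X\le\OPT+3\eps/4$. Multiplicative weights over $K$ experts has expected average regret at most $\sqrt{\ln K/(2B)}$ in $B$ rounds \citep[Theorem~2.2]{CL06}. Using $T=n^{b+1}$, $D\le2^k$, $8/\eps^2\le b^2$ and $n\ge\delta^{-2}$, we get
\[
 \frac8{\eps^2}\ln|\cQ_s|\le b^2\Big(2\ln b+\binom bkD(b+2)\ln n\Big)\le\frac{\ln n}{\delta}\le n=B .
\]
So multiplicative weights adds at most $\eps/4$ to the error rate of each block, and Algorithm~\ref{alg:main} has expected average regret at most $\eps$.

The algorithm makes at most $T$ calls to $\Opt$, each on at most $T$ weighted examples. All predictors can be computed from the values of the leaders on the displayed points, which take at most $T^2$ calls to $\Val$. The cost is thus $O(T^2)$. Finally, $\binom bk\le(25e/\eps)^k$, so $\log n=O(k\log(1/\eps))$ and
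\[
 \log T=(b+1)\log n=O\big(k^2\eps^{-1}\log(1/\eps)\big),\qquad k=O(\log(\Lambda/\eps)).\qedhere
\]
\end{proof}

\section{Lower Bounds}

\subsection{Long Ladders Prevent Learning}

A player has more information than a rule. For example, it can ask the oracle whether both labels of the current point are consistent with the past. We show that this saves at most a square root. The lower bound in Theorem~\ref{thm:main} follows from the next lemma by averaging.

\begin{lemma}
If $\cF$ is hereditary and $\Lambda(\cF)\ge2T^2$, there is a distribution over classes in $\cF$, oracles and realizable sequences of length $T$ on which every player makes $T/2$ mistakes in expectation.
\end{lemma}

\begin{proof}
\emph{Case 1: some class in $\cF$ contains thresholds}, that is, hypotheses $h_0,\dots,h_T$ and points $p_1,\dots,p_T$ with $h_i(p_j)=\ind{j\le i}$. (Thresholds are also the hard class in \citealp{AHR25}.) Use the subclass $\{h_0,\dots,h_T\}$ and maintain endpoints $a$ and $a'$, initially $0$ and $T$. On each round toss a fair coin. Either present $(p_{a+1},1)$ and then increase $a$ by one, or present $(p_{a'},0)$ and then decrease $a'$ by one. After $T$ rounds $a=a'$, and $h_a$ is perfect.

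Let $\Opt$ prefer $h_0$, then $h_T$, and then the other hypotheses in the order in which their indices become endpoints. On any round, a hypothesis with index strictly between $a$ and $a'$ agrees with $h_a$ or with $h_{a'}$ on all displayed points, so it is not returned. For the remaining hypotheses, the order and the values on past points are determined by the past coins. On the current point they are $0$ for $i\le a$ and $1$ for $i\ge a'$, whichever point was presented. The prediction is therefore independent of the current label.

\emph{Case 2: no class in $\cF$ contains such thresholds.} Consider a game with $L=2T^2$ steps. At step $j$ an adversary extends $V_{j-1}$ to a $j\times j$ matrix $V_j$ whose last row begins with $y_1,\dots,y_{j-1}$. Its opponent names a bit, and $y_j$ is the other bit. The adversary wins if the views and labels come from a ladder in $\cF$. Since $V_j$ determines the history, the opponent's strategies are the rules, and none of them is winning. The game is finite, so the adversary has a winning strategy. That is, for every $y\in\{0,1\}^L$ there is a ladder with labels $y$, and its view $V_j$ depends only on $y_1,\dots,y_{j-1}$.

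We draw $y$ step by step, declaring some steps \emph{selected}. At step $j$, let $i_0$ be the index following the latest selected step, or $1$ if there is none. If $h_{i_0}(x_j),\dots,h_j(x_j)$ include both bits, select $j$ and let $y_j$ be a fair coin. Otherwise let $y_j$ be the opposite of their common value. Once $T$ steps are selected, set the remaining labels to $0$.

This process does select $T$ steps. If $2T-1$ consecutive steps were not selected, then $T$ of them, $j_1<\dots<j_T$, would share a label. Among $h_{j_1},\dots,h_{j_T},h_{j_T+1}$, exactly those with index above $j_i$ would take that label on $x_{j_i}$. These are thresholds, after reversing the order if the label is $0$.

Use the subclass $\{h_1,\dots,h_{L+1}\}$, let $\Opt$ return the minimizer of least index, and present the selected examples. The hypothesis $h_{L+1}$ is perfect. When $x_j$ is presented, each $h_i$ with $i>j$ agrees on all displayed points with one of $h_{i_0},\dots,h_j$, so it is not returned. All oracle answers so far are therefore determined by $V_j$ and the queries. The prediction is again independent of the fair coin $y_j$.
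\end{proof}

\subsection{Noise Costs a Quasi-polynomial}

We now prove Theorem~\ref{thm:lower}. The parameters of this subsection are unrelated to those of Section~\ref{sec:replay}. Let
\[
 a=\lfloor d^{1/4}\rfloor,\qquad b=\Big\lfloor\frac{\log d}{8\log\log d}\Big\rfloor,\qquad T_0=a^b,\qquad R=100\,ab\,T_0 .
\]
Then $T_0=d^{\Omega(\log d/\log\log d)}$. The domain is $[T_0]$, and point $t$ is presented on round $t$. The labels $y_t$ are independent fair bits.

\paragraph{The tree.}
Partition $[T_0]$ into nested intervals, where an interval of level $l$ has length $a^l$. Refine this hierarchy into a binary tree with leaves $1,\dots,T_0$ as follows. If an interval has parts $I_1,\dots,I_a$, then for $i=2,\dots,a$ there is a node whose left subtree has leaves $I_1\cup\dots\cup I_{i-1}$ and whose right subtree has leaves $I_i$. The depth is at most $ab$.

A \emph{copy} of a node $v$ is a string $z$ over $[R]$ with one symbol for each left step on the path from the root to $v$. For an ancestor $v'$ of $v$, let $z|v'$ be the prefix of $z$ that is a copy of $v'$. Each copy $z$ of each internal node $v$ gets an independent uniform \emph{secret} $\zeta(v,z)\in[R]$. A copy $z$ of $v$ is \emph{deleted by} an ancestor $v'$ if the path to $v$ goes left at $v'$ and the symbol of $z$ for that step is $\zeta(v',z|v')$.

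A copy $z$ of $v$ has a \emph{secret extension} to every leaf below $v$. It is obtained by walking down to that leaf and appending, at each left step, the secret of the current node and string. Each copy $z$ of each leaf $s$ gets an independent noise bit $\xi(s,z)$, which equals $1$ with probability $1/4$.

\paragraph{The class.}
A \emph{name} is a triple $(t,z,e)$, where $t$ is a leaf called the \emph{death time}, $z$ is a copy of $t$, and $e$ is a bit. It defines the hypothesis
\[
 h_{t,z,e}(s)=
 \begin{cases}
  y_s\oplus\xi(s,z^s) & s<t,\\
  e & s=t,\\
  \text{a fresh fair bit} & s>t,
 \end{cases}
\]
where $z^s$ is the secret extension of $z|(s\wedge t)$ from $s\wedge t$ to $s$. The class $\cH$ consists of the hypotheses whose copies are not deleted. Fix an order of all names in which death times are nondecreasing, and let $\Opt$ return the first minimizer in $\cH$.

Informally, each node runs $R$ independent copies of its left subtree. One of them, chosen secretly, is replaced by hypotheses that survive into the right subtree.

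\begin{lemma}\label{lem:hide}
A player with $T\le T_0$ rounds and at most $T_0$ calls to $\Opt$ has expected average regret at least $0.24$ on this random instance.
\end{lemma}

\begin{proof}
The last leaf has only the empty copy, which is never deleted. The hypothesis $h_{T_0,\emptyset,y_{T_0}}$ errs on each round with probability at most $1/4$. It suffices to show that the player's expected error rate is at least $0.49$. By postponing calls, we may assume that each is made between the display of a point and the prediction for it.

Call an internal node \emph{closed} on round $t$ if all leaves of its left subtree are smaller than $t$. Let $\cH_t$ consist of the names with death time at most $t$ that are not deleted by a closed node. It contains every member of $\cH$ with death time at most $t$, and every name with death time exactly $t$. In the \emph{ideal execution}, a call on round $t$ is answered by the first minimizer in $\cH_t$. We cut the player off after $T_0$ calls in this execution too.

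The set $\cH_t$ and the values of its members are determined by $y_1,\dots,y_{t-1}$, the noise bits, the fresh bits, and the secrets of closed nodes. Indeed, for $s<t'\le t$, the secret extension from $s\wedge t'$ to $s$ consults only nodes whose left subtrees precede $t'$. So the ideal execution up to the $t$th prediction is independent of $y_t$ and of the secrets of nodes that are not closed. It follows that each ideal prediction is wrong with probability $1/2$. It also follows that each ideal answer is deleted with probability at most $ab/R$. Hence no ideal answer is deleted, except with probability $0.01$.

We claim that an ideal answer that is not deleted equals the real answer. Let $(t',z,e)$ be a name with $t'>t$, and let $z'$ be the secret extension of $z|(t\wedge t')$ to $t$. For a suitable bit $e'$, the hypotheses $h_{t',z,e}$ and $h_{t,z',e'}\in\cH_t$ agree on $1,\dots,t$. To check this at $s<t$, note that if $s$ is not below $t\wedge t'$, both extend the same copy of the same node. If $s$ is below $t\wedge t'$, both use the secret extension of $z|(t\wedge t')$ to $s$.

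Thus no member of $\cH$ has a smaller objective than the ideal answer. Members of $\cH$ that precede it in the order lie in $\cH_t$, so they have a strictly larger objective. This proves the claim. The two executions therefore coincide with probability at least $0.99$, and the real expected error rate is at least $0.49$.
\end{proof}

It remains to show that the class has no long ladders.

\begin{lemma}\label{lem:eluder}
For large $d$ we have $|\cH|\le2^d$, and with probability at least $0.99$ the eluder dimension of $\cH$ is at most $d$.
\end{lemma}

\begin{proof}
We describe the hypotheses by partial functions called \emph{pieces}. The \emph{tail} of a hypothesis is its restriction to the points after its death time. For an undeleted copy $z$ of an internal node $v$, the \emph{head} $(v,z)$ is defined on the leaves $s$ of the left subtree of $v$. Its value is $y_s\oplus\xi(s,z')$, where $z'$ is the secret extension of $z$ to $s$. If $h_{t,z,e}\in\cH$ and $t$ is in the right subtree of $v$, then the head $(v,z|v)$ is a restriction of $h_{t,z,e}$. The number of pieces and the size of $\cH$ are at most $N=3T_0R^{ab}$, and $\log N=O(d^{1/4}\log^3d)\le d$.

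Condition on the labels and secrets. Different heads use different noise bits: given $(s,z')$, the node $v$ is the highest ancestor that deletes $z'$, and $z=z'|v$. So all values of all pieces are independent, and each equals a given bit with probability at most $3/4$.

Let $k=\lceil9\log T_0\rceil$ and $m=\lceil9\log N\rceil\ge k$. The probability that $k$ given pieces agree on $m$ given points of their common domain is at most $(2(3/4)^k)^m\le2^{-km/3}$ for large $d$. There are at most $N^kT_0^m\le2^{2km/9}$ choices. With probability at least $0.99$, therefore,
\begin{equation}\label{eq:free}
 \text{no $k$ distinct pieces are all defined and equal on a set of $m$ points.}
\end{equation}

Assume \eqref{eq:free}, and take a ladder $h_1,\dots,h_L,h^*$ with points $x_1,\dots,x_L$ as in the definition of eluder dimension. Thus $h_j$ agrees with $h^*$ on $x_1,\dots,x_{j-1}$ and disagrees with it on $x_j$. In particular the $h_j$ are distinct, and so are the $x_j$. Let $E_l$ be the largest number of these points in one interval of level $l$, so that $E_0\le1$ and $E_b=L$. We claim that
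\begin{equation}\label{eq:rec}
 E_l<k(E_{l-1}+k+m)+m .
\end{equation}

Suppose that an interval $I$ of level $l$ violates this, and let $Y=\{j:x_j\in I\}$. Repeat the following $k$ times.
\begin{enumerate}[nosep]
\item Remove from $Y$ the set $K$ of its $k$ largest indices. Then remove the set $Z$ of the $m$ remaining indices whose points are largest.
\item The hypotheses $h_j$ with $j\in K$ agree with $h^*$ on the points indexed by $Z\cup Y$. By \eqref{eq:free}, their tails cannot all be defined on every point indexed by $Z$. So for some $j\in K$, the death time $t$ of $h_j$ exceeds every point indexed by $Y$.
\item Remove from $Y$ the at most $E_{l-1}$ indices whose points lie in the same interval of level $l-1$ as $t$.
\end{enumerate}
After step~3, all points indexed by $Y$ have the same lowest common ancestor with $t$. If $t$ lies beyond $I$, this is because $I$ is the leaf set of a node. If $t$ lies in the part $I_i$ of $I$, it is because the points lie in $I_1\cup\dots\cup I_{i-1}$. Hence a single head $P$, which is a restriction of $h_j$, is defined and equal to $h^*$ on all of them. Every head found in an earlier repetition is defined and equal to $h^*$ at $x_j$, where $h_j$ differs from $h^*$. So $P$ is new.

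After $k$ repetitions at least $m$ indices remain, and $k$ distinct heads agree on their points. This contradicts \eqref{eq:free} and proves \eqref{eq:rec}.

Since $2\le k\le m$, inequality \eqref{eq:rec} gives $E_l+6m\le k(E_{l-1}+6m)$, so $L\le7mk^b$. For large $d$ we have $k\le\log^2d$ and therefore $k^b\le d^{1/4}$. Thus $L=O(d^{1/2}\log^3d)\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Average regret is at most $1$, so by Lemma~\ref{lem:eluder} the instances of eluder dimension above $d$ contribute at most $0.01$ to the expectation in Lemma~\ref{lem:hide}. Some instance of eluder dimension at most $d$ therefore has expected average regret at least $0.23>1/5$.
\end{proof}

\end{document}
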